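# QUASI-MONOTONE VARIATIONAL INEQUALITIES WITH UNIFORMLY CONTINUOUS OPERATORS BEYOND REFLEXIVITY AND BREGMAN DISTANCES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study variational inequalities on bounded convex sets, for operators that are quasi-monotone and uniformly continuous on a whole Banach space $X$. We prove that they have $\varepsilon$-solutions for every $\varepsilon>0$ whenever $X$ is a $C^*$-algebra or a Banach lattice whose dual has finite cotype. This covers $c_0$, $\mathcal C[0,1]$ and $L^\infty$, and it requires no weak compactness, Minty solution or Bregman function. For normalized problems, a column generation method finds such a point with a number of operator evaluations bounded in terms of $X$, $\varepsilon$ and the modulus of continuity $\omega$. The bound is not explicit. A Banach lattice admits such bounds for deterministic methods if and only if its dual has finite cotype. A space of nontrivial type admits them if and only if it is superreflexive. If quasi-monotonicity is required only on the feasible set, then in $\mathcal C[0,1]$ approximate solutions always exist if and only if $\liminf_{t\to0}\omega(t)/\sqrt t=0$. The main tool is a law of large numbers for quasi-monotone operators.

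**Keywords.** Banach lattices; $C^*$-algebras; Non-Lipschitz operators; Oracle complexity; Quasi-monotone variational inequalities.

## 1. Introduction

Let $X$ be a real Banach space, $C\subset X$ a nonempty convex set and $B:X\to X^*$ an operator. The variational inequality problem (VIP) asks for $\bar x\in C$ with

$$\langle B\bar x,y-\bar x\rangle\ge0,\quad\forall y\in C. \tag{1.1}$$

A *Minty solution* is a point $\bar x\in C$ with $\langle By,y-\bar x\rangle\ge0$ for all $y\in C$. For bounded $C$, put

$$G_C(x)=\sup_{y\in C}\langle Bx,x-y\rangle .$$

We call $x\in C$ an *$\varepsilon$-solution* if $G_C(x)\le\varepsilon$.

Liu and Yang [19] analyzed Tseng's extragradient method for Lipschitz quasi-monotone operators in Hilbert spaces. Uniformly continuous operators are considered in [30]. Owolabi, Mewomo, Yao and Qin [26] studied operators that are quasi-monotone and uniformly continuous on a reflexive space, together with fixed point constraints. They assume that a Minty solution exists, and their method is built on the step

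$$y_n=\Pi_C^g\nabla g^*(\nabla g(w_n)-\lambda_nBw_n),$$

where $g$ is a strongly convex Legendre function. Functions of this kind also underlie the complexity bounds of Nemirovski [24] and Dang and Lan [9]. Methods that do without them, such as the ellipsoid method of [1] and the Frank–Wolfe method of [12], are analyzed in finite dimensions.

These hypotheses are restrictive. A continuous strongly convex function exists only on a superreflexive space (see [6]). Even the existence theory for quasi-monotone operators rests on weak compactness [3]. Without compactness, the skew operator of Gossez [10] on $\ell_1$ has no approximate solution on the simplex. Bounded linear monotone operators on nonreflexive spaces are well understood [4], but an unbounded linear one can behave badly even on $c_0$ [8]. This leads to the following question.

*In which Banach spaces can non-Lipschitz quasi-monotone variational inequalities be solved to any accuracy, with an effort that does not depend on the operator?*

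The answer is neither the reflexive spaces nor the spaces that carry a strongly convex function. Our results, all for bounded $C$, are as follows.

1. Let $X$ be a $C^*$-algebra, a Banach lattice whose dual has finite cotype, or a superreflexive space. If $B$ is quasi-monotone and uniformly continuous on $X$, then $\inf_CG_C=0$ (Theorem 4.6).
2. For normalized problems in these spaces, the number of evaluations needed is bounded in terms of $X$, $\varepsilon$ and the modulus of continuity. One bound serves all $C^*$-algebras, so it is free of the dimension for the maximum norm and the spectral norm (Theorem 4.7).
3. Among Banach lattices, and among spaces of nontrivial type, no other space admits such bounds for deterministic methods (Corollary 5.4).
4. Suppose that $B$ has modulus $\omega$ on $\mathcal C[0,1]$ but is quasi-monotone only on $C$. Then the conclusions of 1 and 2 hold exactly when $\liminf_{t\to0}\omega(t)/\sqrt t=0$ (Theorems 4.6 and 4.7, Example 5.6).

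The key fact is Proposition 4.3. In $L^\infty$, sample means do not approach their expectation at any uniform rate. Nevertheless, the *direction* of a quasi-monotone uniformly continuous operator at the sample means does converge uniformly in probability, provided that the operator stays away from zero.

Exact solutions need not exist in this generality, even for a constant operator on $c_0$. We therefore claim no convergence of iterates. We do not treat fixed point constraints.

Section 2 collects the geometric tools and Section 3 describes the method. Section 4 proves the positive results, Section 5 shows that they are sharp, and Section 6 concludes.

## 2. Preliminaries

The closed unit balls of $X$ and $X^*$ are $U$ and $U^*$. The $r_i$ are independent random signs. We write $\mathcal C(\Omega)$ for the real continuous functions on a compact Hausdorff space. A *modulus* is a continuous, concave, nondecreasing function $\omega\not\equiv0$ on $[0,\infty)$ with $\omega(0)=0$. A map $B$ *has modulus* $\omega$ if $\|Bx-By\|\le\omega(\|x-y\|)$. Every uniformly continuous map on $X$ has a modulus.

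**Definition 2.1.** $B$ is *quasi-monotone on $D$* if, for all $x,y\in D$,
$$\langle Bx,y-x\rangle>0\ \Longrightarrow\ \langle By,y-x\rangle\ge0 .$$

If $\chi\ge0$ and $B$ is quasi-monotone on $\{\chi>0\}$, then $\chi B$ is quasi-monotone on $X$.

A deterministic method knows $C$. It evaluates $B$ at points of $X$, each chosen from the earlier answers, and returns a point of $C$. Only evaluations are counted.

**Definition 2.2.** $X$ has *bounded complexity* if for every modulus $\omega$ and every $\varepsilon>0$ there is $n$ with the following property. For every nonempty convex $C\subset U$, some deterministic method finds an $\varepsilon$-solution with at most $n$ evaluations, for every $B$ that is quasi-monotone on $X$, has modulus $\omega$ and satisfies $\|B0\|\le1$.

We use the following known facts.

**(F1)** [18, Sections 1.d–1.f] A space fails to have finite cotype exactly when it contains the spaces $\ell_\infty^N$ almost isometrically. For a Banach lattice $X$, the dual has finite cotype exactly when $X$ is $p$-convex for some $p\in(1,2]$. In that case $X^*$ is $p/(p-1)$-concave. A lattice that is $2$-convex and $q$-concave, with $q<\infty$, is superreflexive.

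**(F2)** [5, 13] Superreflexive spaces have nontrivial type, and both properties pass to duals. If $X$ is not superreflexive, then for every $N$ there are $x_1,\dots,x_N\in U$ and $f_1,\dots,f_N\in2U^*$ with
$$\langle f_i,x_l\rangle=1\ \ (i\le l),\qquad \langle f_i,x_l\rangle=0\ \ (i>l).\tag{2.1}$$

**(F3)** [11] Ultrapowers preserve superreflexivity and the class of $p$-convex lattices. Ultraproducts preserve the classes of $C^*$-algebras, of their self-adjoint parts, and of spaces $\mathcal C(\Omega)$.

**(F4)** (Ramsey) Fix a free ultrafilter on $\mathbb N$. For a bounded function of $t_1<\dots<t_k$, write $\operatorname{Lim}=\lim_{t_1}\cdots\lim_{t_k}$. Given finitely many such real functions and $\beta>0$, there is an infinite $J\subset\mathbb N$ such that, on tuples from $J$, each function is within $\beta$ of its $\operatorname{Lim}$.

**Definition 2.3.** $X$ is *admissible* if it is superreflexive, a Banach lattice whose dual has finite cotype, a $C^*$-algebra regarded as a real space, or the self-adjoint part of a $C^*$-algebra.

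A $C^*$-algebra $A$ is isomorphic, as a real space, to the self-adjoint part of $A\oplus A$. The next three lemmas are invariant under isomorphisms, so in their proofs we treat only self-adjoint parts.

**Lemma 2.4.** *If $X$ is admissible, there is an injective map $\Psi$ of $U^*$ into the unit ball of a superreflexive space $Z$ such that $\Psi$ and $\Psi^{-1}$ are uniformly continuous.*

*Proof.* If $X$ is superreflexive, take the identity. If $X$ is a lattice, let $Z$ be the $2$-convexification of $X^*$, which is superreflexive by (F1). The Mazur map $\Psi y=\operatorname{sgn}(y)|y|^{1/2}$ satisfies $\frac12\|y-y'\|\le\|\Psi y-\Psi y'\|\le(2\|y-y'\|)^{1/2}$ on $U^*$. The dual of a $C^*$-algebra is a noncommutative $L_1$-space, and the Mazur map from its unit ball to that of $L_2$ is Hölder continuous in both directions [29]. □

The next lemma is a finite form of Pełczyński's property (V).

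**Lemma 2.5.** *Let $X$ be admissible and $\alpha\in(0,1)$. There is $\theta\in(0,1)$ such that the following holds for every $M$ and all sufficiently large $N$. If $g_1,\dots,g_N\in U^*$ and $\mathbb E\|\sum r_ig_i\|>\alpha N$, then there are a set $I$ of $M$ indices and vectors $z_i\in X$ such that $z(\xi)=\sum_{i\in I}\xi_iz_i$ satisfies*
$$\|z(\xi)\|\le\|\xi\|_\infty,\qquad \langle g_i,z(\xi)\rangle\ge\theta\ \text{ whenever }\|\xi\|_\infty\le1\text{ and }\xi_i=1 .$$

*Proof.* If $X$ is superreflexive, (F2) shows that the hypothesis fails for large $N$. Otherwise choose $b(r)\in U$ with $\mathbb E\langle\sum r_ig_i,b(r)\rangle>\alpha N$, and put $b_i=\mathbb E\,r_ib(r)\in U$. Then $\sum\langle g_i,b_i\rangle>\alpha N$. We first find $b_i'$, and a constant $D\ge1$ depending only on $X$ and $\alpha$, such that
$$\|b_i-b_i'\|\le\alpha/4,\qquad\Big\|\sum|b_i'|\Big\|\le D.\tag{2.2}$$

In a $C^*$-algebra, the Walsh expansion gives $\sum b_i^2\le\mathbb E\,b(r)^2\le1$. Put $b_i'=s(b_i)$, where $s(t)=\operatorname{sgn}(t)(|t|-\tau)^+$ and $\tau=\alpha/4$. Then $|s(t)|\le t^2/\tau$ gives (2.2).

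In a $p$-convex lattice, the dual form of Khintchine's inequality and the lattice functional calculus give
$$\sigma:=\Big(\sum b_i^2\Big)^{1/2}\le c_p(\mathbb E|b(r)|^p)^{1/p}.$$
Hence $\|\sigma\|\le D_0$, where $D_0$ depends only on $X$. Put $b_i'=(b_i-\tau\sigma)^+-(b_i+\tau\sigma)^-$ with $\tau=\alpha/(4D_0)$. Then $|b_i-b_i'|\le\tau\sigma$ and $\sum|b_i'|\le\sigma/\tau$, which gives (2.2).

In both cases $\|\sum\xi_ib_i'\|\le D\|\xi\|_\infty$, so $\sum_j|\langle g_i,b_j'\rangle|\le D$ for each $i$. There are $N'\ge\alpha N/2$ indices with $\langle g_i,b_i\rangle\ge\alpha/2$, and these satisfy $\langle g_i,b_i'\rangle\ge\alpha/4$. For a random $M$-subset $I$ of them, the expectation of $\sum_{i\ne j\in I}|\langle g_i,b_j'\rangle|$ is at most $M^2D/(N'-1)$. For large $N$, some $I$ makes this sum at most $\alpha/8$. Take $z_i=b_i'/D$ and $\theta=\alpha/(8D)$. □

Write $\xi^{[i]}$ for the vector $\xi$ with its $i$-th coordinate replaced by $1$. The proof of the next lemma follows the metric cotype argument of Mendel and Naor [22].

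**Lemma 2.6.** *Let $X$ be admissible, $\omega$ a modulus and $\beta>0$. For all sufficiently large $M$ there is a finitely valued symmetric random vector $\xi\in[-1,1]^M$ such that every $F:\ell_\infty^M\to U^*$ with modulus $\omega$ satisfies*
$$\mathbb E\,\frac1M\sum_i\|F(\xi^{[i]})-F(\xi)\|\le\beta .$$

*Proof.* For some $L$ we have $\|a-b\|\le\beta/2+L\|\Psi a-\Psi b\|$ on $U^*$. It therefore suffices to prove the estimate for $H=\Psi\circ F$, with $\beta'=\beta/(2L)$ in place of $\beta$.

Choose an integer $l$ such that $H$ changes by at most $\beta'/4$ over distances at most $\tau=1/(2l)$. Put
$$\bar H(\xi)=\mathbb E\,H(\xi+\tau r),\qquad R_i(\xi)=\mathbb E\,r_iH(\xi+\tau r).$$
The space $Z^*$ has some type $p>1$, with constant $T$. If $\phi_i\in Z^*$ is a unit functional norming $R_i(\xi)$, then
$$\sum_i\|R_i(\xi)\|=\mathbb E\Big\langle\sum r_i\phi_i,H(\xi+\tau r)\Big\rangle\le TM^{1/p}.$$
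Conditioning on $r_i$ gives
$$\bar H(\xi+2\tau e_i)-\bar H(\xi)=R_i(\xi+2\tau e_i)+R_i(\xi).$$
Let $\xi$ be uniform on $\{-1,-1+1/l,\dots,1\}^M$. Summing the last identity along a grid line yields
$$\mathbb E\|\bar H(\xi^{[i]})-\bar H(\xi)\|\le2(2l+1)\,\mathbb E\|R_i(\xi)\|.$$
The average over $i$ is at most $2(2l+1)TM^{1/p-1}$, which is at most $\beta'/2$ for large $M$. Finally, $\|H-\bar H\|\le\beta'/4$. □

## 3. Proposed Method

**Assumption 3.1.** The set $C$ is nonempty, bounded and convex, the operator $B:X\to X^*$ has modulus $\omega$, and one of the following holds:

(a) $X$ is admissible and $B$ is quasi-monotone on $X$;

(b) $X=\mathcal C(\Omega)$, $B$ is quasi-monotone on $C$, and $\liminf_{t\to0}\omega(t)/\sqrt t=0$.

---

**Algorithm 3.2.**

**Step 0:** Choose $\varepsilon>0$ and $v\in C$. Set $V_1=\{v\}$ and $t=1$.

**Step 1:** Let $K_t=\operatorname{conv}V_t$. Let $Z_t$ consist of the convex combinations of $V_t$ whose weights are multiples of $1/(t|V_t|)$. Evaluate $B$ on $Z_t$.

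**Step 2:** If some $z\in Z_t$ has $G_C(z)\le\varepsilon$, return $z$ and stop.

**Step 3:** For each $z\in Z_t$, choose $w_z\in C$ with $\langle Bz,z-w_z\rangle>\varepsilon$. Set $V_{t+1}=V_t\cup\{w_z:z\in Z_t\}$.

Set $t:=t+1$ and return to **Step 1**.

---

**Remark 3.3.**

(i) The method is an exhaustive form of simplicial decomposition [16]. It uses only evaluations of $B$ and linear optimization over $C$, and it does not need to know $\omega$. It serves to prove a complexity bound and is not meant for computation. For related double oracle methods in infinite games, see [2].

(ii) The number of evaluations in the first $t$ rounds is bounded by a function of $t$ alone.

(iii) Suppose that $C\subset U$ and $\|B\|\le L$ on $C$. Every point of $K_t$ is within $1/t$ of $Z_t$. So if round $t$ does not stop, each $x\in K_t$ admits $w\in K_{t+1}$ with
$$\langle Bx,x-w\rangle>\varepsilon-2\omega(1/t)-L/t.\tag{3.1}$$

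(iv) In case (a), it is enough that $B$ be quasi-monotone and uniformly continuous on $C+\rho U$ for some $\rho>0$. Indeed, one can multiply $B$ by $(1-2\operatorname{dist}(\cdot,C)/\rho)^+$.

## 4. Convergence Analysis

In the next three statements we assume that

$$\begin{gathered}X\text{ is admissible},\quad B:X\to U^*\text{ is quasi-monotone on }X\text{ with modulus }\omega,\\ C\subset U\text{ is convex},\quad \|Bx\|=1\text{ for all }x\in C.\end{gathered}\tag{4.1}$$

For $\tau\in(0,1)$, fix $\delta=\delta(\tau)\in(0,1]$ with $2\omega(2\delta)\le\tau/2$, and put $c=c(\tau)=\delta\tau/2$.

**Lemma 4.1.** *Let $m,x\in X$ and $\|z\|\le2$. If $\langle Bm,z\rangle\le-\tau$, $\langle Bx,z\rangle\ge\tau$ and $\langle Bx,x-m\rangle\le c$, then*
$$\langle B(m+\delta z),x-m\rangle\le-c .$$

*Proof.* Put $y=m+\delta z$. Then $\langle Bx,y-x\rangle\ge\delta\tau-c>0$, so $\langle By,y-x\rangle\ge0$. Hence
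$$\langle By,x-m\rangle\le\delta\langle By,z\rangle\le\delta(-\tau+2\omega(2\delta))\le-c.\qquad\square$$

Call $x_1,\dots,x_N\in C$ *$\gamma$-flat* if $|\langle Bx_i,x_j-x_i\rangle|\le\gamma$ for all $i,j$.

**Lemma 4.2.** *For every $\alpha\in(0,1)$ there are $\gamma>0$ and $N$ such that every $\gamma$-flat family $x_1,\dots,x_N$ satisfies $\mathbb E\|\sum r_iBx_i\|\le\alpha N$.*

*Proof.* Take $\theta$ from Lemma 2.5, and put $\tau=\theta/4$ and $\gamma=c=c(\tau)$. Choose $M>96/(\theta c)$ so large that Lemma 2.6 applies with $\beta=c/8$. Then choose $N$ as in Lemma 2.5.

Suppose that a $\gamma$-flat family violates the conclusion, and take $I$ and $z(\xi)$ for $g_i=Bx_i$. Put $m=\frac1M\sum_{i\in I}x_i\in C$. By flatness, $\langle Bx_i,x_i-m\rangle\le c$. Choose $e\in U$ with $\langle Bm,e\rangle\ge3/4$, and define
$$\tilde z(\xi)=z(\xi)-\tfrac\theta2e,\qquad F(\xi)=B(m+\delta\tilde z(\xi)).$$

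The random vector of Lemma 2.6 is symmetric, so $\langle Bm,z(\xi)\rangle\le0$ with probability at least $1/2$. We can therefore fix $\xi$ with
$$\langle Bm,z(\xi)\rangle\le0,\qquad\frac1M\sum_{i\in I}\|F(\xi^{[i]})-F(\xi)\|\le c/4 .$$

Since $\sum|\langle Bm,z_i\rangle|\le1$, all but at most $16/\theta$ indices satisfy $|\langle Bm,z_i\rangle|\le\theta/16$. For these indices,
$$\langle Bm,\tilde z(\xi^{[i]})\rangle\le\tfrac\theta8-\tfrac{3\theta}8=-\tau,\qquad\langle Bx_i,\tilde z(\xi^{[i]})\rangle\ge\tfrac\theta2\ge\tau .$$
Lemma 4.1 then gives $\langle F(\xi^{[i]}),x_i-m\rangle\le-c$. For the other indices this pairing is at most $2$. Consequently
$$0=\frac1M\sum_{i\in I}\langle F(\xi),x_i-m\rangle\le-c+\frac{48}{\theta M}+\frac c2<0,$$
a contradiction. □

Given a finitely supported distribution $\pi$ on $C$, let $m$ be its mean. Let $\bar Y_n$ be the average of $n$ independent samples $Y_1,\dots,Y_n$ from $\pi$.

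**Proposition 4.3 (law of large numbers).** *Under (4.1), for every $\eta>0$,*
$$\lim_{n\to\infty}\sup_\pi\,\mathbb P(\|B\bar Y_n-Bm\|>\eta)=0 .$$

*Proof.* All limits below are uniform in $\pi$. Fix $e\in U$ with $\langle Bm,e\rangle\ge3/4$, and put $D=\{z\in U:\langle Bm,z\rangle\ge0\}$.

**Step 1.** For fixed $h\in U^*$,
$$\mathbb E\langle h,\bar Y_n-m\rangle^2\le1/n,\qquad\mathbb E\langle B\bar Y_n,\bar Y_n-m\rangle^2\le4/n+8\omega(2/n).\tag{4.2}$$
The first estimate is elementary. The second is the stability argument of [7]. Expand the square into the terms
$$n^{-2}\langle B\bar Y_n,Y_i-m\rangle\langle B\bar Y_n,Y_j-m\rangle .$$
The diagonal terms contribute at most $4/n$. For $i\ne j$, replace $B\bar Y_n$ by $B(\bar Y_n-(Y_i-m)/n)$, which does not depend on $Y_i$. The term changes by at most $8n^{-2}\omega(2/n)$, and its expectation becomes zero.

**Step 2.** We show that
$$\sup_{z\in D}\mathbb E\,\langle B\bar Y_n,z\rangle^-\to0.\tag{4.3}$$
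Let $\tau\in(0,1/2)$, $z\in D$ and $z'=-z-2\tau e$. Then $\langle Bm,z'\rangle\le-\tau$. If $\langle B\bar Y_n,z\rangle\le-3\tau$, then $\langle B\bar Y_n,z'\rangle\ge\tau$. By Lemma 4.1, in that event
$$\langle B\bar Y_n,\bar Y_n-m\rangle>c\quad\text{or}\quad\langle B(m+\delta z'),\bar Y_n-m\rangle\le-c .$$
By (4.2), both events have probability tending to zero, uniformly in $z$. Thus the left side of (4.3) is at most $3\tau+o(1)$, and $\tau$ is arbitrary.

**Step 3.** *If the conclusion holds with $\eta=1/4$ on a family of distributions, then it holds on that family for every $\eta$.*

Let $\eta,\alpha\in(0,1)$, put $\tau=\eta/16$ and $c=c(\tau)$, and take $\gamma\le c$ and $N$ as in Lemma 4.2. Let $x_1,\dots,x_N$ be independent copies of $\bar Y_n$, let $\bar x$ be their average, and put $g_i=Bx_i$. By (4.2) and the hypothesis, with probability tending to one,
$$x_1,\dots,x_N\text{ is }\gamma\text{-flat},\qquad\langle g_i,e\rangle\ge1/2\ \text{ for all }i.\tag{4.4}$$

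Put $W=\sup_{z\in D}\frac1N\sum\langle g_i,z\rangle^-$. Symmetrization and the contraction principle [17, Lemma 6.3 and Theorem 4.12], together with (4.3) and Lemma 4.2, give
$$\mathbb EW\le\sup_{z\in D}\mathbb E\langle g_1,z\rangle^-+\frac4N\,\mathbb E\Big\|\sum r_ig_i\Big\|\le4\alpha+o(1).\tag{4.5}$$

Suppose that (4.4) holds and $\|B\bar x-Bm\|>\eta$. Both vectors have norm one, so $B\bar x$ is at distance more than $\eta/2$ from the ray $\mathbb R_+Bm$. By Lagrange duality, this distance equals $\sup_{z\in D}\langle-B\bar x,z\rangle$. Choose $z\in D$ with $\langle B\bar x,z\rangle\le-\eta/2$, and put $z'=z+\frac\eta4e$.

Then $\langle B\bar x,z'\rangle\le-\tau$. Moreover $\langle g_i,z'\rangle\ge2\tau-\langle g_i,z\rangle^-$, which is at least $\tau$ for all but at most $NW/\tau$ indices. Lemma 4.1, with base point $\bar x$, gives
$$0=\frac1N\sum_i\langle B(\bar x+\delta z'),x_i-\bar x\rangle\le-c+\frac{3W}\tau .$$
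So $W\ge c\tau/3$. The point $\bar x$ has the law of $\bar Y_{nN}$. By (4.5) and Markov's inequality,
$$\mathbb P(\|B\bar Y_{nN}-Bm\|>\eta)\le\frac{12\alpha}{c\tau}+o(1).$$
For $nN\le k<(n+1)N$ we have $\|\bar Y_k-\bar Y_{nN}\|\le2/n$. The same bound therefore holds along all sample sizes, with $2\eta$ in place of $\eta$. Since $\alpha$ is arbitrary, the claim follows.

**Step 4.** For $s\in[0,1]$, let $\Pi_s$ be the family of laws of $m+s(Y_1-m)$, as $\pi$ varies. The conclusion is trivial for $\Pi_0$. Choose an integer $l$ with $\omega(2/l)\le1/8$. If the conclusion holds for $\Pi_s$, then it holds for $\Pi_{s+1/l}$ with $\eta=1/4$. By Step 3 it then holds for $\Pi_{s+1/l}$ with every $\eta$. After $l$ steps we reach $\Pi_1$. □

Let $\bar Y_n'$ be an independent copy of $\bar Y_n$. Proposition 4.3 implies that
$$\inf_n\,\sup_\pi\,\mathbb E\|B\bar Y_n-B\bar Y_n'\|=0.\tag{L}$$
In $\mathcal C(\Omega)$, enough smoothness gives (L) without any monotonicity.

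**Lemma 4.4.** *Let $X=\mathcal C(\Omega)$ and $C\subset U$, and let $B:X\to X^*$ have modulus $\omega$. There is an absolute constant $\Lambda$ such that, for all $n$, $\pi$ and $\tau\in(0,1)$,*
$$\mathbb E\|B\bar Y_n-B\bar Y_n'\|\le\Lambda\big(\omega(\tau)+\tau^{-2}\sqrt n\,\omega(1/n)\big).$$
*In particular, (L) holds if $\liminf_{t\to0}\omega(t)/\sqrt t=0$.*

*Proof.* We write $\lesssim$ for inequalities up to absolute constants. Exchange $Y_j$ and $Y_j'$ at random, condition on the unordered pairs, and use the triangle inequality. It then suffices to bound
$$\mathbb E\|B(x+vr)-B(x+vr')\|,\qquad va=\frac1n\sum_{j\le n}a_jy_j,$$
where $x\in X$ and $y_j\in U$ are fixed and $r,r'$ are independent sign vectors. Note that $\|va\|\le\|a\|_2/\sqrt n$.

By Kashin's theorem [28, Chapter 6], there is an absolute $\kappa>0$ such that a random $2n$-dimensional subspace of $\mathbb R^{3n}$ satisfies $\|a\|_1\ge\kappa\sqrt n\|a\|_2$ with probability greater than $1/2$. Hence there is an orthogonal decomposition $\mathbb R^{3n}=E_1\oplus E_2\oplus E_3$ into $n$-dimensional subspaces such that this inequality holds on both $E_1\oplus E_2$ and $E_1\oplus E_3$.

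Identify $E_1$ isometrically with Euclidean $\mathbb R^n$. The map equal to $v$ on $E_1$ and to $0$ on $E_3$ has norm at most $1/(\kappa n)$ with respect to the norm of $\ell_1^{3n}$. Each finite-dimensional subspace of $\mathcal C(\Omega)$ lies in an almost isometric copy of some $\ell_\infty^d$. So this map extends to $u:\ell_1^{3n}\to X$ with $\|u\|\lesssim1/n$.

Let $\zeta$ be uniform on $[-1,1]^{3n}$, and put $f(a)=\mathbb E\,B(x+u(a+\tau\zeta))$. Then $f$ is continuously differentiable, and
$$\|f(a)-B(x+ua)\|\lesssim\omega(\tau),\qquad\|\partial_if(a)\|\le\frac{\omega(2\tau\|u\|)}{2\tau}\lesssim\frac{\omega(1/n)}\tau .$$
Identify $X^*$ with a space $L_1(\mu)$. Since $f$ is constant along $E_3$, the vector $\nabla f(a)$ lies in $E_1\oplus E_2$ $\mu$-almost everywhere. Therefore
$$\int\|\nabla f(a)\|_2\,d\mu\le\frac1{\kappa\sqrt n}\sum_i\|\partial_if(a)\|\lesssim\frac{\sqrt n\,\omega(1/n)}\tau.\tag{4.6}$$

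Let $\Gamma,\Gamma'$ be independent standard Gaussian vectors in $E_1=\mathbb R^n$, and let $\psi(a)=(\tanh(a_j/\tau))_{j\le n}$. The Maurey–Pisier inequality [27, Theorem 2.2] states that
$$\mathbb E\|\Theta(\Gamma)-\Theta(\Gamma')\|\le\tfrac\pi2\,\mathbb E\|D\Theta(\Gamma)\Gamma'\|$$
for smooth Banach-valued maps $\Theta$. For $\Theta=f\circ\psi$, estimate (4.6) bounds the right side by a constant times $\tau^{-2}\sqrt n\,\omega(1/n)$.

Finally, $\mathbb E\|v\psi(\Gamma)-v\operatorname{sgn}\Gamma\|\le\tau$. By concavity of $\omega$, replacing $\psi(\Gamma)$ by the sign vector $\operatorname{sgn}\Gamma$ costs $\lesssim\omega(\tau)$. □

For a sequence $(x_t)$ and a finite set $S\subset\mathbb N$, write $x_S=\frac1{|S|}\sum_{t\in S}x_t$. The next lemma adapts Kalton's concentration argument [15].

**Lemma 4.5.** *Let $X$ be admissible, let $B(C)\subset U^*$, and assume (L). For every $\eta>0$ there is $n$ with the following property. For each sequence $(x_t)$ in $C$ there is an infinite $J\subset\mathbb N$ such that the set $\{Bx_S:S\subset J,\ |S|=n\}$ has diameter at most $\eta$.*

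*Proof.* Choose $\kappa>0$ such that $\|\Psi a-\Psi b\|\le4\kappa$ implies $\|a-b\|\le\eta$. By (L), choose $n$ with
$$\mathbb E\|\Psi B\bar Y_n-\Psi B\bar Y_n'\|\le\kappa/4\quad\text{for all }\pi.\tag{4.7}$$
Put $H(S)=\Psi Bx_S$. A *pattern* is a rule that splits $t_1<\dots<t_{2n}$, according to position, into two $n$-sets $S$ and $S'$.

Some pattern satisfies $\operatorname{Lim}\|H(S)-H(S')\|\le\kappa$. Otherwise (F4) gives an infinite set in which any two disjoint $n$-sets have images more than $\kappa$ apart. Sampling uniformly from a large finite part of that set would contradict (4.7).

Let $h\in Z$ be the iterated weak limit of $H(S)$, and let $\phi(S)$ be a unit functional norming $H(S)-h$. For the pattern just found, evaluate $\operatorname{Lim}\langle\phi(S),H(S')-h\rangle$ one variable at a time. Each variable occurs in only one of the two factors, and $Z$ is reflexive. So each limit passes to the corresponding factor as a weak limit. The second factor ends at $h-h$, and the result is $0$. Hence
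$$\operatorname{Lim}\|H(S)-h\|=\operatorname{Lim}\langle\phi(S),H(S)-H(S')\rangle\le\kappa .$$
By (F4), $\|H(S)-h\|\le2\kappa$ for all $n$-subsets $S$ of some infinite $J$. □

**Theorem 4.6.** *Under Assumption 3.1, $\inf_{x\in C}G_C(x)=0$.*

*Proof.* After rescaling, we may assume that $C\subset U$ and $B(C)\subset U^*$. Suppose that $G_C>\varepsilon>0$ on $C$. Then $\|B\|\ge\varepsilon/2$ on $C$.

In case (a), replace $B$ by $B/\max\{\|B\|,\varepsilon/2\}$. This operator satisfies (4.1) with a new modulus, and its gap still exceeds $\varepsilon$. So (L) holds in both cases, by Proposition 4.3 or Lemma 4.4.

Algorithm 3.2 never stops. Put $K=\bigcup_tK_t$. By (3.1),
$$\text{each }x\in K\text{ admits }w\in K\text{ with }\langle Bx,x-w\rangle>\varepsilon/2.\tag{4.8}$$

We claim that there are $x_t\in K_t$ with
$$\langle By,y-x_t\rangle\ge0\quad\text{for all }y\in K_t.\tag{4.9}$$
The argument is that of Aussel and Hadjisavvas [3]. If (4.9) has no solution, the Knaster–Kuratowski–Mazurkiewicz lemma gives points $y_i\in K_t$ and $x\in\operatorname{conv}\{y_i\}$ with $\langle By_i,x-y_i\rangle>0$ for all $i$. For $y\in C$ near $x$, quasi-monotonicity gives $\langle By,y-y_i\rangle\ge0$ for all $i$, and hence $\langle By,y-x\rangle\ge0$. Letting $y$ tend to $x$ along segments in $C$ yields $G_C(x)=0$. This contradiction proves the claim.

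Choose $s\in(0,1)$ with $2\omega(2s)\le\varepsilon/8$. Put $\eta=s\varepsilon/100$, and take $n$ from Lemma 4.5. Below, all sets $S$ have $n$ elements.

There are an infinite $J$ and $g\in U^*$ with $\|Bx_S-g\|\le\eta$ for $S\subset J$. After shrinking $J$, the numbers $\langle g,x_t\rangle$, $t\in J$, differ by at most $\eta$. Apply (4.8) to one of the points $x_S$ to obtain $w\in K$. Then
$$\langle Bx_S,x_S-w\rangle\ge\varepsilon/2-5\eta\quad\text{for all }S\subset J .$$
Put $y_t=(1-s)x_t+sw$. By the choice of $s$,
$$\langle By_S,x_S-w\rangle\ge\varepsilon/4\quad\text{for all }S\subset J.\tag{4.10}$$

Now apply Lemma 4.5 to $(y_t)_{t\in J}$. We obtain an infinite $J'\subset J$ and $h\in U^*$ with $\|By_S-h\|\le\eta$ for $S\subset J'$. Again we may assume that the numbers $\langle h,x_t\rangle$, $t\in J'$, differ by at most $\eta$. Fix $S\subset J'$, and take $t\in J'$ so large that $y_S\in K_t$. By (4.9) and (4.10),
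$$0\le\langle By_S,y_S-x_t\rangle=\langle By_S,x_S-x_t\rangle-s\langle By_S,x_S-w\rangle\le3\eta-s\varepsilon/4<0 .$$
This is the desired contradiction. □

**Theorem 4.7.** *Let Assumption 3.1 hold, with $C\subset U$ and $\|B0\|\le1$. Then Algorithm 3.2 returns an $\varepsilon$-solution after at most $n(X,\omega,\varepsilon)$ evaluations, whatever $C$ and $B$ are. The bound can be taken independent of $X$ in case (b), and also in case (a) when $X$ ranges over all $C^*$-algebras and their self-adjoint parts.*

*Proof.* By Remark 3.3(ii), it suffices to bound the number of rounds. Suppose that for every $k$ there is an instance $(X_k,C_k,B_k)$ on which the algorithm completes $k$ rounds without stopping. Let $K_{k,t}$ be its polytopes. We may assume that all these instances are of the same kind.

Let $\hat X$ be the ultraproduct of the $X_k$ along a free ultrafilter, and define
$$\langle\hat B(x_k),(y_k)\rangle=\lim_k\langle B_kx_k,y_k\rangle .$$
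The operator $\hat B:\hat X\to\hat X^*$ is well defined and has modulus $\omega$. Let $\hat C$ be the increasing union, over $t$, of the ultraproducts of the sets $K_{k,t}$. It is a convex subset of the unit ball.

Quasi-monotonicity passes to the limit, because its premise is a strict inequality and its conclusion is not. By (F3), the triple $(\hat X,\hat C,\hat B)$ satisfies Assumption 3.1. But (3.1), with $L=1+\omega(1)$ and $t\to\infty$, shows that $G_{\hat C}\ge\varepsilon$ everywhere on $\hat C$. This contradicts Theorem 4.6. □

Theorem 4.6 also has a consequence for the theory of monotone operators.

**Corollary 4.8.** *Let $X$ be admissible, and let $B:X\to X^*$ be monotone and uniformly continuous on bounded sets. Then $B$ is of Gossez's dense type (D).*

*Proof.* The operator $B$ is maximal monotone. By [21], it is of type (D) if and only if
$$\inf_{x\in X}\langle Bx-x^*,x-x^{**}\rangle\le0\quad\text{for all }x^*\in X^*,\ x^{**}\in X^{**}.$$
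The pairing is at most the gap of $B-x^*$ at $x$ on the ball of radius $\|x^{**}\|+1$. Apply Theorem 4.6 and Remark 3.3(iv). □

## 5. Lower Bounds and Examples

For a finite or bounded infinite sequence $u$ and $\theta\in(0,1)$, put
$$j(u,\theta)=\min\{j:u_j\ge\sup u-\theta\}.$$
Let $\Phi_j(u)$ be the Lebesgue measure of $\{\theta:j(u,\theta)=j\}$. Then $\Phi(u)$ is a probability vector, and $\langle\Phi(u),u\rangle\ge\sup u-1$. If $u_j\le u_t$ for all $j>t$, then $\Phi(u)$ is supported on $\{1,\dots,t\}$ and is determined by $u_1,\dots,u_t$.

**Lemma 5.1.** *The map $\Phi:\ell_\infty\to\ell_1$ is monotone and continuous, and the same holds in finite dimensions.*

*Proof.* Put $w_j=u_j-\sup u+1$, $v_0=0$ and $v_j=\max\{0,w_1,\dots,w_j\}$. Then $\Phi_j=v_j-v_{j-1}$. Each coordinate is continuous and the total mass is one, so $\Phi$ is continuous into $\ell_1$.

We have $w_j\le v_j$, with equality when $\Phi_j>0$. For a second sequence $u'$, put $d=v-v'$. Since $\sum(\Phi_j-\Phi_j')=0$,
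$$\langle\Phi-\Phi',u-u'\rangle=\langle\Phi-\Phi',w-w'\rangle\ge\langle\Phi-\Phi',d\rangle=\sum_j(d_j-d_{j-1})d_j\ge0.\qquad\square$$

**Lemma 5.2.** *Suppose that either (i) $X^*$ does not have finite cotype, or (ii) $X$ has nontrivial type and is not superreflexive. Then there are $A\ge1$ and $\nu\in(0,1]$, with $\nu=1$ in case (i), such that the following holds. For all $k$ and $N$ there are $x_1,\dots,x_N\in U$ and $f_1,\dots,f_N\in AU^*$ that satisfy (2.1) and*
$$\Big\|\sum_{i\le q}\pm(f_{s_{2i}}-f_{s_{2i-1}})\Big\|\le Aq^{1-\nu}\tag{5.1}$$
*for all $q\le k$, all signs and all $s_1<\dots<s_{2q}$.*

*Proof.* (i) By (F1) there are $e_i^*\in X^*$ with $2\|a\|_\infty\le\|\sum a_ie_i^*\|\le3\|a\|_\infty$. Helly's lemma gives biorthogonal vectors $x_l\in U$. Take $f_i=\sum_{j\ge i}e_j^*$ and $A=3$.

(ii) Let $X^*$ have type $p>1$ with constant $T$. Put $\nu=1-1/p$ and $A=4+8T$, and start from a very long system (2.1). Fix $q\le k$ and the signs.

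Any $q(q+1)$ indices contain a tuple that satisfies (5.1). To see this, split them into $q$ consecutive blocks, and choose a random adjacent pair in each block, independently. The resulting differences have norm at most $4$. By telescoping, their means have norm at most $4/q$. By symmetrization, the signed sum has expected norm at most $4+8Tq^{1/p}\le Aq^{1-\nu}$.

Now apply the finite Ramsey theorem once for each $q$ and each choice of signs. This leaves $N$ indices all of whose tuples satisfy (5.1). □

**Theorem 5.3.** *Under the hypotheses of Lemma 5.2, there is $\varepsilon_0>0$ with the following property. For every $n$ and every deterministic method that makes $n$ evaluations, there is $B:X\to U^*$ such that:*

*(i) $B$ is quasi-monotone on $X$ and monotone on $U$;*

*(ii) $\|Bx-By\|\le\|x-y\|^\nu$ for all $x,y\in X$;*

*(iii) the point returned by the method for $C=U$ has gap at least $\varepsilon_0$.*

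*Proof.* Put $k=n+1$, and take a system from Lemma 5.2 with $N$ large. For indices $a_1<\dots<a_k<b_k<\dots<b_1$, define
$$h_j=f_{b_j}-f_{a_j},\qquad u_j(x)=4\langle h_j,x\rangle-\frac jk,\qquad B_0x=\sum_j\Phi_j(u(x))\,h_j .$$
By Lemma 5.1, $B_0$ is monotone. Also $\|B_0\|\le2A$.

*Continuity.* We have $B_0x=\int_0^1h_{j(u(x),\theta)}\,d\theta$. For $x,x'\in X$, put $u=u(x)$, $u'=u(x')$ and $\rho=8A\|x-x'\|$, so that $\|u-u'\|_\infty\le\rho$. Suppose that $0<\rho\le1/2$, and let $q=\lfloor1/(2\rho)\rfloor$.

Both $j(u,\cdot)$ and $j(u',\cdot)$ are nonincreasing. Moreover $j(u',\theta+1/q)\le j(u,\theta)$, and the same holds with $u$ and $u'$ exchanged. Fix $\theta\in(0,1/q)$. The $q$ intervals with endpoints $j(u,\theta+i/q)$ and $j(u',\theta+i/q)$, where $0\le i<q$, therefore overlap at most in endpoints.

Discard the degenerate intervals, and split the rest alternately into two groups of disjoint intervals. Apply (5.1) in each group, once to the $a_j$ and once to the $b_j$. Integrating over $\theta$ gives
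$$\|B_0x-B_0x'\|\le4Aq^{-\nu}\le4A(4\rho)^\nu .$$
The final bound is trivial when $\rho>1/2$.

Put $B=\lambda\chi B_0$, where $\chi(x)=\min\{1,(2-\|x\|)^+\}$. For a small $\lambda>0$ that depends only on $A$ and $\nu$, the operator $B$ maps into $U^*$ and satisfies (i) and (ii).

*Choice of the indices.* We use a resisting oracle in the sense of [25]. Let $y_1,\dots,y_n$ be the queries and $y_k$ the output. We maintain a set of available indices, initially $\{1,\dots,N\}$.

When $y_t$ is announced and $\|y_t\|\le2$, we keep a largest subset on which $\langle f_i,y_t\rangle$ varies by at most $1/(8k)$. This reduces the size by a factor of at most $\lceil32Ak\rceil$. In every case, we then let $a_t$ and $b_t$ be the smallest and the largest available index, and remove them. If $N$ is large, some index $l$ survives all $k$ steps.

If $\|y_t\|>2$, the answer is $0$. Otherwise $|\langle h_j,y_t\rangle|\le1/(8k)$ for all $j\ge t$, whatever the later choices are. Hence $u_j(y_t)\le u_t(y_t)$ for $j>t$. So $By_t$ is determined by $h_1,\dots,h_t$, and the answers are consistent with the final operator.

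Finally, $\langle h_j,x_l\rangle=-1$ for all $j$, while
$$4\langle B_0y_k,y_k\rangle\ge\langle\Phi(u(y_k)),u(y_k)\rangle\ge u_k(y_k)-1\ge-5/2 .$$
Therefore $G_U(y_k)\ge\langle By_k,y_k-x_l\rangle\ge3\lambda/8=:\varepsilon_0$. □

**Corollary 5.4.**

*(i) A Banach lattice has bounded complexity if and only if its dual has finite cotype.*

*(ii) A space of nontrivial type has bounded complexity if and only if it is superreflexive.*

*(iii) Every $C^*$-algebra has bounded complexity.*

*Proof.* Combine Theorems 4.7 and 5.3. □

**Example 5.5 (reflexivity does not decide the question).** The lattice $(\sum_d\ell_\infty^d)_{\ell_2}$ is $2$-convex, so it has bounded complexity. It is not superreflexive, so it carries no continuous strongly convex function.

Its dual $(\sum_d\ell_1^d)_{\ell_2}$ is also reflexive, but it does not have bounded complexity, even for Lipschitz operators. The hard operators of Theorem 5.3 are monotone and weak-to-norm continuous on $U$. In a reflexive space they therefore have Minty solutions and satisfy the hypotheses that [26] places on $B$.

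Corollary 5.4(ii) also applies to James's nonreflexive space of type $2$ [14]. This space does not have bounded complexity, although every bounded linear operator from it to its dual factors through a Hilbert space, by Kwapień's theorem.

**Example 5.6 (the threshold in Assumption 3.1(b) is exact).** Let $X$ contain an isometric copy $(e_i)$ of the basis of $\ell_1$. For instance, $X$ may be $\mathcal C[0,1]$, $\ell_\infty$ or $L^\infty[0,1]$. Let
$$C=\Big\{\sum p_ie_i:p_i\ge0,\ \sum p_i=1\Big\}.$$
By the Hahn–Banach theorem, there are $f_i\in U^*$ with $\langle f_i,e_l\rangle=\operatorname{sgn}(i-l)$.

The map $\sum p_ie_i\mapsto(\sqrt{p_i})$ from $C$ to $\ell_2$ is $\frac12$-Hölder with constant $1$. By Minty's theorem [23], every such map into a Hilbert space extends to any larger metric space with the same constant. After projecting onto the unit ball of $\ell_2$, we obtain an extension $s$ defined on $X$. Put $Bx=\sum s_i(x)^2f_i$. Then
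$$\|Bx-By\|\le2\min\{1,\|x-y\|^{1/2}\}\quad\text{on }X .$$

On $C$, the map $B$ acts as Gossez's skew operator [10], so it is monotone there. For $x\in C$ we have $\langle Bx,x\rangle=0$ and $\langle Bx,e_l\rangle\to-1$ as $l\to\infty$. Hence $G_C\ge1$ on $C$.

If $\liminf_{t\to0}\omega(t)/\sqrt t>0$, a small multiple of $B$ has modulus $\omega$. So the condition on $\omega$ in Assumption 3.1(b) is necessary in these spaces. The example also shows that quasi-monotonicity outside $C$ cannot be dropped from Assumption 3.1(a).

**Example 5.7 (continuity is not enough).** On $X=c_0$, put $Bx=\Phi(2x)\in\ell_1$. By Lemma 5.1, $B$ is monotone and continuous on the whole space, and $\|Bx\|=1$. Since $\sup_jx_j\ge0$, we have $\langle Bx,x\rangle\ge-1/2$. Thus
$$G_U(x)=\langle Bx,x\rangle+1\ge1/2\quad\text{for all }x\in U .$$
Uniform continuity therefore cannot be weakened to continuity in Theorem 4.6.

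## 6. Conclusion

For operators that are quasi-monotone and uniformly continuous on the whole space, we proved approximate solvability on bounded convex sets in all $C^*$-algebras and in all Banach lattices whose dual has finite cotype. For normalized problems, the number of evaluations is bounded independently of the operator and the feasible set. This characterizes the Banach lattices of bounded complexity. Among spaces of nontrivial type, the characterizing property is superreflexivity.

Two questions remain open here. The bound in Theorem 4.7 comes from a compactness argument, and we do not know its true size in $L^\infty$. We also have no characterization for arbitrary spaces of trivial type, where Theorem 5.3 shows only that finite cotype of the dual is necessary.
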